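# On Block Search with Spoiled Blocks and an Unknown Number of Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kiefer's Fibonacci search needs the number of steps in advance. Chen and Huang showed that in block search one can do without this knowledge at the cost of a factor less than 2. This paper studies the cost when some blocks return arbitrary results. We consider deterministic policies with $k\ge2$ tests per block, and allow the unimodal function to change between blocks while its maximum point stays fixed. We determine all convex trade-offs between the exponent of accuracy and the fraction of spoiled blocks that one policy can guarantee at all steps. For $k=2,3$, a single policy is optimal, up to a subexponential factor, for all numbers of steps and of spoiled blocks. It attains the whole Berlekamp curve. For $k\ge4$ there is no such policy: not knowing the number of steps costs an exponential factor, even for a known fraction strictly between $1/(\lfloor k/2\rfloor+1)$ and $1/2$. The main result is Theorem (1.10).

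## 1. Background and Main Results

We begin with the error-free theory, then introduce errors, and finally state the results. All logarithms are natural.

**(1.1) Definition**$^{[10]}$. A function $f$ on $[0,1]$ is *unimodal with peak* $c$ if it is strictly increasing on $[0,c]$ and strictly decreasing on $[c,1]$.

In block search one evaluates $f$ at $k$ points in each step. When the number $n$ of steps is prescribed, the best policy was found by Kiefer [10] for $k=1$ and by Avriel and Wilde [2] for larger $k$. It depends on $n$, whereas an experimenter usually wants to be free to stop at any time. Chen and Huang therefore judge a policy by its worst ratio, over all $n$, to the best $n$-step policy. They call a minimizer of this ratio *optimal in the general sense*.

**(1.2) Theorem**$^{[5]}$. *Let $k\ge3$, and measure accuracy by the worst distance from the peak to the best tested point. Among the basic policies, whose tests leave gaps of two alternating lengths, there is one that is optimal in the general sense. Its ratio is less than $2$.*

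The odd case is the main theorem of [5], and the even case is quoted there from earlier work. So, without errors, it matters little whether $n$ is known. With errors there are two unknown parameters, since the experimenter does not know how many blocks will go wrong either.

**(1.3) Definition.** Fix $k\ge2$. A *policy* $\mathscr P$ chooses at each step $k$ distinct points of $[0,1]$, as a function of the earlier readings, and receives a real reading at each of them. The step is *sound for* $c$ if these readings are the values of some unimodal function with peak $c$. Otherwise it is *spoiled for* $c$.

**(1.4) Definition.** Consider the set of points $c$ for which at most $m$ of the first $n$ steps are spoiled. The *accuracy* $\Delta(\mathscr P,n,m)$ is the supremum of the diameter of this set over all sequences of readings. We put $\Delta^*(n,m)=\inf_{\mathscr P}\Delta(\mathscr P,n,m)$.

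If we estimate the peak by a point with the fewest spoiled steps, the error is at most $\Delta(\mathscr P,n,m)$, where $m$ is the actual number of spoiled steps. The estimate does not use $m$.

**Warning.** Definition (1.3) lets the function vary from block to block. For even $k$ this leaves the classical error-free exponent $\log(k/2+1)$ unchanged. For odd $k$ it removes the Fibonacci gain, which comes from comparing readings of different blocks. Our policies keep their guarantees when the function is fixed, but our impossibility results are proved only for the model (1.3).

Throughout the paper,
$$q=\lfloor k/2\rfloor+1 .$$
We shall see that a block is worth one question of the form "which of these $q$ consecutive intervals contains $c$?". For unrestricted questions and known parameters, search with false answers is a classical subject. Let $H(\rho)=-\rho\log\rho-(1-\rho)\log(1-\rho)$, $\phi=(1+\sqrt5)/2$ and $\rho_0=(3-\sqrt5)/4$. The *Berlekamp curve* is
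$$B(\rho)=\begin{cases}\log2-H(\rho),&0\le\rho\le\rho_0,\\ (1-3\rho)^+\log\phi,&\rho_0\le\rho\le1.\end{cases}$$

**(1.5) Theorem (Berlekamp**$^{[3]}$**, Zigangirov**$^{[16]}$**; Ahlswede, Deppe and Lebedev**$^{[1]}$**).** *Let $M_n$ be the largest number of objects among which one can be identified by $n$ adaptive unrestricted $q$-way questions, when at most $\rho n$ answers are false. If $q=2$, then $n^{-1}\log M_n\to B(\rho)$. If $q\ge3$ and $1/q\le\rho\le1/2$, then $n^{-1}\log M_n\to(1-2\rho)\log(q-1)$.*

The strategies behind this theorem, like Schalkwijk's [13], are designed for given parameters. Rivest et al. [12] solved a continuous version with comparison questions, again for given $n$ and $m$, where the aim is to reduce the measure of the surviving set. Shayevitz and Feder [14] adapt to an unknown noise level, but they use randomization against a noise sequence fixed in advance and allow a small probability of failure. For codes without feedback, Efremenko and Zamir [7] showed that an unknown length lowers the rate.

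We ask the question of Chen and Huang for both parameters at once, on the exponential scale.

**(1.6) Definition.** A policy $\mathscr P$ is *exponentially optimal in the general sense* if
$$\max_{0\le m\le n}\frac{\Delta(\mathscr P,n,m)}{\Delta^*(n,m)}=e^{o(n)}\qquad(n\to\infty).$$

More generally, we ask what a single policy can promise.

**(1.7) Definition.** A *profile with tolerance* $\sigma\in(0,1]$ is a continuous, convex, nonincreasing function $R$ on $[0,1]$ that is positive on $[0,\sigma)$ and zero on $[\sigma,1]$. A policy $\mathscr P$ *guarantees* $R$ if $\log\Delta(\mathscr P,n,m)\le-nR(m/n)+o(n)$, uniformly in $0\le m\le n$.

Let $\bar\sigma=1/3$ if $q=2$, and $\bar\sigma=1/2$ if $q\ge3$. For $\gamma,\lambda\ge0$ define
$$N_\sigma(\lambda)=(q-2)e^{(1-2\sigma)\lambda}+2e^{(1-3\sigma)\lambda/2},\qquad \Phi_\sigma(\gamma,\lambda)=\log\frac{N_\sigma(\lambda)}{1+(q-1)e^{-\gamma-\sigma\lambda}}.\tag{1.8}$$
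For $0<\sigma\le\bar\sigma$ put
$$\psi_\sigma(\gamma)=\min\Big\{\sigma\gamma,\ \inf_{\lambda\ge0}\Phi_\sigma(\gamma,\lambda)\Big\},\qquad R_\sigma(\rho)=\sup_{\gamma\ge0}\{\psi_\sigma(\gamma)-\gamma\rho\}.\tag{1.9}$$

**(1.10) Theorem.** *Let $k\ge2$.*

*i) For each $0<\sigma\le\bar\sigma$ there is a policy $\mathscr H_\sigma$ such that*
$$\log\Delta(\mathscr H_\sigma,n,m)\le-nR_\sigma(m/n)+Cn^{8/9}\log n\qquad(n\ge2,\ 0\le m\le n),$$
*where $C$ depends only on $k$ and $\sigma$.*

*ii) A profile $R$ with tolerance $\sigma$ is guaranteed by some policy if and only if $\sigma\le\bar\sigma$ and $R\le R_\sigma$.*

We shall see that $R_\sigma(0)$ equals the error-free optimum $\log q$ exactly when $\sigma\le(q-1)/(2q-1)$. This threshold coincides with $\bar\sigma$ only for $q=2$, and then $R_{1/3}=B$. The resulting dichotomy is as follows.

**(1.11) Theorem.** *A policy that is exponentially optimal in the general sense exists if and only if $k\in\{2,3\}$. In that case $\mathscr H_{1/3}$ is such a policy, and it guarantees the Berlekamp curve $B$.*

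For larger blocks, the obstruction persists even if the fraction of spoiled steps is known. Define
$$E^*(\rho)=\lim_{n\to\infty}-\frac1n\log\Delta^*(n,\lfloor\rho n\rfloor),\qquad E(\rho)=\sup_{\mathscr P}\,\liminf_{n\to\infty}-\frac1n\log\Delta(\mathscr P,n,\lfloor\rho n\rfloor).$$

**(1.12) Theorem.** *Let $k\ge4$ and $1/q<\rho<1/2$. Then the limit $E^*(\rho)$ exists, and*
$$E(\rho)<E^*(\rho)=(1-2\rho)\log(q-1).$$
*Moreover, $E(\rho)/E^*(\rho)\to\log(q-2)/\log(q-1)$ as $\rho\uparrow1/2$.*

For $k=4,5$ the last limit is zero. Thus, near $\rho=1/2$, a policy that does not know $n$ retains only a vanishing proportion of the exponent.

Section 2 collects the elementary facts that we need. Section 3 passes from blocks to interval questions, gives the adversary's strategies, and outlines the construction. Section 4 builds a policy from a tree of short searches, and Section 5 proves the three theorems. We leave open the non-convex trade-offs, in particular the exact value of $E(\rho)$ in Theorem (1.12), and the best error term in Theorem (1.10).

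## 2. Properties of $R_\sigma$ and of the Soft Minimum

**(2.1) Lemma.** *Let $0<\sigma\le\bar\sigma$.*

*i) The function $\psi_\sigma$ is concave, nondecreasing and $1$-Lipschitz, with values in $[0,\log q]$. If $\gamma\ge\gamma'\ge\sigma^{-1}\log q$, then $\psi_\sigma(\gamma)\le\psi_\sigma(\gamma')+(q-1)e^{-\gamma'}$.*

*ii) If $\sigma\le(q-1)/(2q-1)$, the infimum in (1.9) is attained at $\lambda=0$, and $R_\sigma(0)=\log q$. Otherwise $R_\sigma(0)<\log q$.*

*iii) If $q=2$, then $R_{1/3}=B$.*

*iv) If $q\ge3$, then $R_{1/2}(\rho)=(1-2\rho)^+\log(q-2)$.*

*Proof.* i) For each $\lambda$, the function $\Phi_\sigma(\cdot,\lambda)$ is concave with derivative in $[0,1]$, and it increases by at most $(q-1)e^{-\gamma'}$ on $[\gamma',\infty)$. Also $\Phi_\sigma(\gamma,0)\le\log q$. Finally, $N_\sigma(\lambda)$ is a sum of $q$ exponentials, each at least $e^{-\sigma\lambda}$ and one of them at least $1$. Hence $\Phi_\sigma\ge0$. The assertions follow.

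ii) The function $N_\sigma$ is convex, with $N_\sigma(0)=q$ and $N_\sigma'(0)=q-1-(2q-1)\sigma$. If this derivative is nonnegative, then $\Phi_\sigma$ is nondecreasing in $\lambda$. If it is negative, then $\psi_\sigma\le\inf_\lambda\log N_\sigma(\lambda)<\log q$.

iii) By ii), $\psi_{1/3}$ is the minimum of $\gamma/3$ and the concave function $A(\gamma)=\log(2/(1+e^{-\gamma}))$. These agree at $0$ and at $\gamma_0=3\log\phi$. So $\psi_{1/3}=\gamma/3$ on $[0,\gamma_0]$ and $\psi_{1/3}=A$ beyond. For $0<\rho\le1/2$, the function $A(\gamma)-\gamma\rho$ has its maximum $\log2-H(\rho)$ at $\gamma=\log((1-\rho)/\rho)$. This point is at least $\gamma_0$ exactly when $\rho\le\rho_0$. For $\rho>\rho_0$, the supremum in (1.9) is attained at $\gamma_0$ or at $0$.

iv) With $x=e^{-\lambda/4}\in(0,1]$,
$$\Phi_{1/2}(\gamma,\lambda)=\log\frac{q-2+2x}{1+(q-1)e^{-\gamma}x^2}.$$
Letting $x\to0$ gives $\psi_{1/2}(\gamma)\le\min\{\gamma/2,\log(q-2)\}$. At $\gamma=2\log(q-2)$ equality holds, because $(q-1)x^2/(q-2)\le2x$. ∎

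Given positive weights $\pi_i$ with sum $1$ and a number $\tau>0$, the *soft minimum* of a finite vector $Y$ and its *Gibbs weights* are
$$S_\tau(Y)=-\frac1\tau\log\sum_i\pi_ie^{-\tau Y_i},\qquad p_i=\frac{\pi_ie^{-\tau Y_i}}{\sum_j\pi_je^{-\tau Y_j}}=\frac{\partial S_\tau}{\partial Y_i}.$$
The following facts are standard in the theory of exponential weights.

**(2.2) Lemma**$^{[4]}$. *We have $S_\tau(Y)\le Y_i+\tau^{-1}\log(1/\pi_i)$ for every $i$. The value $S_\tau(Y)$ is nonincreasing in $\tau$. For every vector $\xi$,*
$$S_\tau(Y+\xi)\ge S_\tau(Y)+\langle p,\xi\rangle-\tau\|\xi\|_\infty^2/2 .$$

*Proof.* For the first assertion, keep one term of the sum. The second is the monotonicity of power means. The third is Hoeffding's lemma for the distribution $p$. ∎

## 3. The Accuracy of Cut Policies. The Idea of the Main Proof

**(3.1) Definition.** A *question* consists of cuts $x_1\le\dots\le x_{q-1}$ in $[0,1]$. With $x_0=0$ and $x_q=1$, its *parts* are the possibly empty intervals $[x_{j-1},x_j)$, $1\le j\le q$. An *answer* is any index $j$. It is a *lie about* every point outside the $j$-th part. A *cut policy* chooses each question as a function of the earlier answers. Its accuracy is defined as in (1.4), for points of $[0,1)$ and with lies in place of spoiled steps.

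We write $\ell(x)$ for the number of lies about $x$. The cuts of $s\ge1$ questions divide an interval into at most $qs$ half-open *pieces*, and the lies among these answers are the same for all points of a piece. To *follow* $x$ means to answer with the part containing $x$. Clearly, accuracy is nonincreasing in $n$ and nondecreasing in $m$.

**(3.2) Lemma.** *i) For every policy $\mathscr P$ there is a cut policy $\mathscr Q$ with $\Delta(\mathscr Q,n,m)\le\Delta(\mathscr P,n,m)$ for all $n,m$.*

*ii) For every cut policy $\mathscr Q$ there is a policy $\mathscr P$ with $\Delta(\mathscr P,n,m)\le2\Delta(\mathscr Q,n,m)$ for all $n,m$.*

*Proof.* i) When $\mathscr P$ tests $z_1<\dots<z_k$, let $\mathscr Q$ cut at $z_2,z_4,\dots,z_{2q-2}$. If the answer is $j$, give $\mathscr P$ the reading $-|i-(2j-1)|$ at $z_i$. By piecewise linear interpolation, this step is sound for every interior point of the $j$-th part. Removing finitely many points does not change the diameter of a finite union of half-open intervals, so the assertion follows.

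ii) A cut is imitated by two close tests. To remove the ambiguity between them, we adjust the coordinates after each answer. We maintain an increasing piecewise linear bijection $G$ of $[0,1]$, initially the identity, with slopes less than $2$ and with the following property. For each past step, the points for which it was sound lie in a compact subset of the interior, relative to $[0,1]$, of $G(\bar I)$, where $I$ is the part given as answer. This property survives small uniform changes of $G$.

Let $\xi_1<\dots<\xi_p$ be the distinct cuts of the next question that lie in $(0,1)$, and put $\xi_0=0$, $\xi_{p+1}=1$. Test at the points $G(\xi_i)\pm\eta$, $1\le i\le p$. This is possible because $2p\le k$; any remaining tests are ignored. Let $i$ be the first index whose left reading is at least its right reading, or $i=p+1$ if there is none. Give $\mathscr Q$ the answer $[\xi_{i-1},\xi_i)$.

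The step can be sound only for points of $[G(\xi_{i-1})-\eta,\,G(\xi_i)+\eta]$. Now lower $G(\xi_{i-1})$ by $2\eta$ unless $i=1$, and raise $G(\xi_i)$ by $2\eta$ unless $i=p+1$. We do so by adding multiples of disjointly supported tent functions, fixed before $\eta$. If $\eta$ is small enough, all the required properties hold afterwards, whatever $i$ is.

If at most $m$ steps are spoiled for $c$, then all points of $[0,1)$ close to $G^{-1}(c)$ have at most $m$ lies. Since $G$ is $2$-Lipschitz, the assertion follows. ∎

From now on we work only with cut policies. The next lemma contains the volume and translation bounds of Berlekamp [3]; for the argument in iii), see also [15].

**(3.3) Lemma.** *Let $\mathscr P$ be a cut policy.*

*i) For $s\ge1$ and $0\le l\le s$, some sequence of $s$ answers leaves a piece with $l$ lies and of length at least $\binom sl(q-1)^lq^{-s}/(qs)$.*

*ii) $\Delta(\mathscr P,n+2j,m+j)\ge\Delta(\mathscr P,n,m)$ for all $j\ge0$.*

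*iii) Let $q=2$. If some $s$ answers leave an interval $J$ with $l$ lies, then $\Delta(\mathscr P,s+3j,l+j)\ge|J|/3$ for all $j\ge0$.*

*Proof.* i) Each point has exactly $l$ lies for $\binom sl(q-1)^l$ of the $q^s$ answer sequences. Integrate over the point, and then take the longest piece.

ii) Given two points, follow each of them for $j$ steps.

iii) Take three points of $J$ at mutual distances at least $|J|/3$. Side with the majority of them, so that each step adds at most one lie in total. If one point collects $j+1$ new lies, discard it, and thereafter follow whichever of the other two has more new lies. In $3j$ steps these two collect fewer than $2j$ new lies together, so neither exceeds $j$. ∎

The next strategy uses the fact that the parts are intervals.

**(3.4) Lemma.** *Let a cut policy and any history of answers be given. For $J=[u,u+5w)\subset[0,1)$, put*
$$x'=u,\qquad K=[u+w,u+3w),\qquad x''=u+4w.$$
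*Let $0\le\beta\le1$, $\mu\ge0$ and $t\ge1$. Then there are $t$ further answers such that*
$$e^{\mu T}\int_K\beta^{\ell(x)}\,dx\ \ge\ |K|\left(\frac{1+(q-1)\beta}{q-2+2e^{-\mu}}\right)^t.$$
*Here $\ell$ counts only the new lies, $T=2t-\ell(x')-\ell(x'')$, and $0^0=1$.*

*Proof.* We show that at each step some answer multiplies the left side by at least the fraction in parentheses. This fraction is at most $e^\mu$. If $x'$ and $x''$ lie in one part, that part contains $K$, and choosing it gives the factor $e^{2\mu}$.

Otherwise let $P_j$ be the share of the $j$-th part in the integral. The answer $j$ gives the factor $(\beta+(1-\beta)P_j)/c_j$, where $c_j=e^{-\mu}$ for two indices and $c_j=1$ for the others. The numerators sum to $1+(q-1)\beta$ and the denominators to $q-2+2e^{-\mu}$. Hence one of the factors is large enough. ∎

Let us now describe the construction. Cutting at quantiles of the density $\beta^{\ell(x)}$, as in Horstein's scheme [9], makes the *measure* of the surviving set small. It does not control its *diameter*, since two distant points may both have few lies.

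We therefore refine one interval $I$ at a time. While we do so, the points to the left of $I$ agree with every answer $1$, and those to the right agree with every answer $q$. We must keep these two answers from being too frequent. This is the role of the multiplier $\lambda$ in (1.8), and Lemma (3.4) will show that its cost cannot be avoided.

The refined intervals form a tree, in which we must be able to backtrack, as in [8]. Using an imbalance of answers to detect an earlier lie is an idea found in [6]. The main point here is to backtrack without any loss in the exponent. Proposition (4.4) achieves this, and does so independently of $\beta$. That independence allows $\beta$ to be adjusted to the unknown number of lies.

## 4. Policies Built on a Tree

Fix $0<\sigma\le\bar\sigma$ and put $\kappa=\sigma/(1-\sigma)\le1$. In the constructions below, the constants in $O(\cdot)$ depend only on $q$ and $\sigma$.

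An *opening* of a half-open interval $I$ is a finite adaptive sequence of questions with cuts in $\bar I$. Among its first $s$ answers, let $M(s)$ be the larger of the number of answers $1$ and the number of answers $q$. Every point outside $I$ has then received at least $s-M(s)$ lies. Define
$$g(s)=s-\frac{s-M(s)}{\kappa},\qquad b(s)=\max_{0\le s'\le s}\{g(s')-\sigma s'\},\qquad h(s)=b(s)-g(s)+\sigma s.\tag{4.1}$$
All three are $O(s)$, with $0\le b(s)\le s$ and $h(s)\ge0$. In the next two lemmas, $\ell$ counts the lies within the opening.

**(4.2) Lemma (refining).** *Let $s\ge1$, $\gamma,\lambda\ge0$ and $0\le a\le\min\{\sigma\gamma,\Phi_\sigma(\gamma,\lambda)\}$. There is an opening of $I$ of length $s$ such that every resulting piece $J\subset I$, with $\ell$ lies, satisfies*
$$\log\frac{|I|}{|J|}\ge as-\gamma\big(\ell-b(s)\big)+\lambda\sigma\big(g(s)-\ell\big)-O\Big((1+\gamma+\lambda)\sqrt{s\log(s+1)}\Big).$$

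*Proof.* Let $y_1,y_2,\dots$ be the answers. For $i\in\{1,q\}$, put $\zeta^i(y)=1$ if $y=i$, and $\zeta^i(y)=2-1/\sigma$ otherwise. Then $g(s')=\max_i\sum_{t\le s'}\zeta^i(y_t)$. Hence
$$X:=as+\gamma b(s)+\lambda\sigma g(s)$$
is the largest of the $4(s+1)$ sums $\sum_{t\le s}\theta_t^{i,i',s'}(y_t)$, where $i,i'\in\{1,q\}$, $0\le s'\le s$ and
$$\theta_t^{i,i',s'}(y)=a+\lambda\sigma\zeta^i(y)+\gamma\,\mathbf 1_{t\le s'}\big(\zeta^{i'}(y)-\sigma\big).$$
These functions are bounded by a number $W=O(1+\gamma+\lambda)$, which we take to be at least $1$.

Before step $t$, let $\theta_t$ be their average under the Gibbs weights of the negatives of the partial sums so far. Use uniform $\pi$ and $\tau=W^{-1}\sqrt{2\log(4s+4)/s}$. By Lemma (2.2), for all answers,
$$\sum_{t\le s}\theta_t(y_t)\ge X-W\sqrt{2s\log(4s+4)}.$$

Put $\beta=e^{-\gamma-\lambda\sigma}$. We claim that
$$e^{-\theta_t(y)}\ge\beta\quad\text{for all }y,\qquad \sum_{y=1}^qe^{-\theta_t(y)}\ge1+(q-1)\beta .$$
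The first inequality follows from $\zeta^i\le1$ and $a\le\sigma\gamma$. For the second, replace $\theta_t(1)$ and $\theta_t(q)$ by their mean. By convexity this does not increase the sum. The same averaging turns each $\zeta^i$ into the function equal to $(3\sigma-1)/(2\sigma)$ at $1$ and $q$, and to $2-1/\sigma$ elsewhere. Both values are at most $\sigma$, since $\sigma\le1/2$. So the terms with $\gamma$ may be dropped, and the sum is at least $e^{-a}N_\sigma(\lambda)\ge1+(q-1)\beta$.

By the claim there is a probability vector $(P_y)$ with $\beta+(1-\beta)P_y\le e^{-\theta_t(y)}$ for all $y$. At step $t$, choose the cuts so that part $y$ has the share $P_y$ of $\int_I\beta^{\ell(x)}dx$. The answer $y$ multiplies this integral by $\beta+(1-\beta)P_y$. At the end, $|J|\beta^\ell\le|I|\exp(-\sum_t\theta_t(y_t))$, which gives the assertion. ∎

**(4.3) Lemma (checking).** *There is an opening of any given length, with all cuts at the ends of $I$, such that at every stage $s$ the number $\ell$ of lies about $I$ satisfies*
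$$\sigma\big(g(s)-\ell\big)\le1/2,\qquad b(s)\le\ell+1/(2\sigma).$$

*Proof.* The second inequality follows from the first, applied at all earlier stages. Note that
$$\sigma(g(s)-\ell)=(1-\sigma)M(s)-(1-2\sigma)s-\sigma\ell.$$
If $q\ge3$, let $I$ be the second part of every question. Then $M(s)\le\ell$, so the right side is at most $-(1-2\sigma)(s-\ell)\le0$.

If $q=2$, cut at the left end when the answer $1$ has so far been at least as frequent as the answer $2$, and at the right end otherwise. Except from a tie, the difference between the two counts can grow only through a lie about $I$. Hence $M(s)\le(s+\ell+1)/2$, and the right side is at most $-(1-3\sigma)(s-\ell)/2+1/2\le1/2$. ∎

We now assemble openings into a cut policy.

**The tree.** Each node $v$ has an interval $I_v$. The root has depth $1$ and interval $[0,1)$. When a node of depth $d$ is created, it is assigned an opening of $I_v$ of length $d^2$; for the moment this assignment is arbitrary. The questions of an opening need not be asked consecutively. As soon as the opening is finished, the resulting pieces of $I_v$ become the children of $v$. Thus the leaves are the nodes with unfinished openings, and their intervals partition $[0,1)$.

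Let $s_v$ be the number of questions of the opening of $v$ asked so far, and let $g_v,b_v,h_v$ be the corresponding values (4.1). The root has weight $\pi=1$, and every node divides its weight equally among its children.

**The scores.** Let $\chi_v$ equal $1$ on $I_v$ and $-\kappa$ elsewhere. We keep a function $Y$, constant on each leaf and initially zero. There are two kinds of steps.

- An *opening step* asks the next question in the opening of a leaf $v$. If $g_v-\sigma s_v$ changes by $\delta$, we add $\delta\chi_v$ to $Y$.
- A *selection step* asks a question whose cuts are ends of leaves. We add $1-\sigma$ to $Y$ where the answer is a lie, and $-\sigma$ elsewhere.

A *tilt* is a family $z=(z_v)$ with $0\le z_v\le h_v$, whose nonzero entries lie on a single branch of the tree. Put $Y^z=Y+\sum_vz_v\chi_v$, regarded as a vector indexed by the leaves.

**The rule.** At step $n$, put $\tau_n=n^{-1/3}$ and choose a tilt $z$ that maximizes $S_{\tau_n}(Y^z)$. The tilts form a compact set, so one exists. Let $p$ be the Gibbs weights of $Y^z$, and let $p(v)$ be the total weight of the leaves in $I_v$.

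(I) Suppose that some leaf $v$ has $p(v)\ge\sigma$, and that every node with nonzero tilt is $v$ or an ancestor of $v$. Then make an opening step at $v$.

(II) Otherwise, make a selection step in which every part has $p$-weight at most $1-\sigma$.

Let us verify that (II) is possible. We have
$$\langle p,\chi_w\rangle=\frac{p(w)-\sigma}{1-\sigma}.$$
A positive $z_w$ may be decreased, so maximality gives $p(w)\ge\sigma$ whenever $z_w>0$.

If some leaf $v$ has $p(v)\ge\sigma$, the failure of (I) provides such a node $w$ with $I_w\cap I_v=\emptyset$. One cut separating them will do. Suppose instead that all leaves have weight less than $\sigma$. If $q=2$, cut after the shortest initial run of leaves of weight at least $\sigma$; its weight is less than $2\sigma\le1-\sigma$. If $q\ge3$, cut at both ends of a median leaf, so that every part has weight at most $1/2$. In each case, unused cuts repeat used ones.

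**(4.4) Proposition.** *Let $n\ge2$ steps of this policy be made, and take any two points of $[0,1)$. One of them, say $x$, has the following property. Let $v_1,\dots,v_D$ be the nodes containing $x$, from the root to a leaf, and let $v_1,\dots,v_{D'}$ be those containing both points. Write $s_d,g_d,b_d$ for the values at $v_d$, and $\ell_d$ for the number of lies about $x$ in the opening of $v_d$. Then $D=O(n^{1/3})$, and*
$$\ell(x)\ge\sigma n+\sum_{d\le D'}(\ell_d-b_d-\sigma s_d)+\sum_{D'<d\le D}(\ell_d-g_d)-O(n^{2/3}\log n).\tag{4.5}$$

*Proof.* a) We first show that after each step there is a tilt $z'$ such that the new $Y^{z'}$ differs from the old $Y^z$ by a vector $\xi$ with $\|\xi\|_\infty\le1$ and $\langle p,\xi\rangle\ge0$.

In case (II), take $z'=z$. The answer is a lie about leaves of total weight at least $\sigma$, as required.

In case (I), we have $\delta\le1$, and $h_v$ becomes $(h_v-\delta)^+$. Replace $z_v$ by $(z_v-\delta)^+$. By the hypothesis of (I), the result is a tilt. Moreover $\xi=(\delta-z_v)^+\chi_v$, and $\langle p,\xi\rangle\ge0$ because $p(v)\ge\sigma$.

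b) Splitting a leaf into children does not change the soft minimum. Decreasing $\tau$, or maximizing over the tilt, does not decrease it. So by a) and Lemma (2.2), after $n$ steps there is a tilt $z$ with
$$S_{\tau_n}(Y^z)\ge-\tfrac12\sum_{t\le n}\tau_t\ge-n^{2/3}.$$
A leaf of depth $D$ satisfies $\sum_{d<D}d^2\le n$, so $D=O(n^{1/3})$. Its weight satisfies $\log(1/\pi)\le\sum_{d<D}\log(qd^2)=O(n^{1/3}\log n)$. By Lemma (2.2) again, $Y^z\ge-O(n^{2/3}\log n)$ everywhere.

c) The nonzero entries of $z$ lie on one branch. So one of the two points, say $x$, has $z_{v_d}=0$ for all $d>D'$. Nodes not containing $x$ contribute nonpositively to $Y^z(x)$. Therefore
$$Y(x)\ge-\sum_{d\le D'}h_{v_d}-O(n^{2/3}\log n).$$

The opening of a node $v$ not containing $x$ has contributed
$$-\kappa(g_v-\sigma s_v)=s_v-M(s_v)-\sigma s_v$$
to $Y(x)$, and it contains at least $s_v-M(s_v)$ lies about $x$. The opening of $v_d$ has contributed $g_d-\sigma s_d$. Adding the selection steps, we get
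$$Y(x)\le\ell(x)-\sigma n+\sum_{d\le D}(g_d-\ell_d).$$
Since $h_{v_d}=b_d-g_d+\sigma s_d$, the two bounds on $Y(x)$ give (4.5). ∎

## 5. Proofs of Theorems (1.10), (1.11) and (1.12)

**Proof of Theorem (1.10) i).** Write $\psi=\psi_\sigma$. We have to choose the openings. Along each branch, $\gamma$ is adjusted by online gradient ascent [17], and $\lambda$ is taken proportional to a virtual queue [11].

a) A node of depth $d$ carries two numbers $\gamma_d$ and $U_d$, both zero at the root. Put $\lambda_d=U_d/d^{7/3}$. If $\lambda_d<2d^{1/3}\log q$, use the refining opening with parameters $\gamma_d$, $\lambda_d$ and $a=\psi(\gamma_d)$. Otherwise use the checking opening.

When the opening is finished, consider a child with $\ell_d$ lies in it. Let $r_d$ be the logarithm of the ratio of the parent's length to the child's. Put
$$F_d(\gamma)=d^2\psi(\gamma)-\gamma(\ell_d-b_d),\qquad u_d=\sigma(g_d-\ell_d)-d^{5/3}.$$
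The function $F_d$ is concave. Its right derivative $F_d'$ and the number $u_d$ are at most $2d^2$ in absolute value. The child receives the numbers
$$U_{d+1}=(U_d+u_d)^+,\qquad \gamma_{d+1}=\text{the point of }[0,\log(d+1)]\text{ nearest to }\gamma_d+d^{-5/2}F_d'(\gamma_d).$$
This defines $\mathscr H_\sigma$. For both kinds of opening,
$$r_d\ge F_d(\gamma_d)+\lambda_du_d-O(d^{3/2}).\tag{5.1}$$
For refining, this follows from Lemma (4.2). For checking, $r_d=0$, and Lemma (4.3) gives $u_d\le-d^{5/3}/2$. Hence $\lambda_du_d\le-d^2\log q$, while $F_d(\gamma_d)\le d^2\log q+\gamma_d/(2\sigma)$.

b) Consider any branch after $n$ steps. Its depth is $O(n^{1/3})$. The number $U_d$ can increase only when $U_d<2d^{8/3}\log q$, and then by at most $2d^2$. Thus $U_d=O(d^{8/3})$. Since $u_d\le U_{d+1}-U_d$, every run of consecutive finished nodes satisfies
$$\sum_d(g_d-\ell_d)\le O(n^{8/9}).\tag{5.2}$$

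Next, $2U_du_d\ge U_{d+1}^2-U_d^2-u_d^2$. Divide by $2d^{7/3}$ and sum by parts, using $U_1=0$. For a node of any depth $D'$ on the branch, this gives
$$\sum_{d<D'}\lambda_du_d\ge-\sum_{d<D'}2d^{5/3}\ge-O(n^{8/9}).\tag{5.3}$$

Finally, let $0\le\gamma\le\gamma^*:=\frac19\log n$. If $d\ge n^{1/9}$, then $\gamma\in[0,\log(d+1)]$, so
$$F_d(\gamma)-F_d(\gamma_d)\le F_d'(\gamma_d)(\gamma-\gamma_d)\le\tfrac12d^{5/2}\big[(\gamma_d-\gamma)^2-(\gamma_{d+1}-\gamma)^2\big]+2d^{3/2}.$$
By summation by parts, these terms total at most $O(n^{5/6}\log^2n)$. The terms with $d<n^{1/9}$ total $O(n^{1/3}\log n)$. Together with (5.1) and (5.3), this yields
$$\sum_{d<D'}r_d\ge\sum_{d<D'}F_d(\gamma)-O(n^{8/9}).\tag{5.4}$$

c) Take two distinct points with at most $m$ lies each, and apply Proposition (4.4). Call them $x$ and $x'$, and put $s=\sum_{d<D'}d^2\le n$. The terms of (4.5) with $d=D'$ and $d=D$ are $O(n^{2/3})$. By (5.2),
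$$\sum_{d<D'}(\ell_d-b_d)\le m-\sigma(n-s)+O(n^{8/9}).$$
Both points lie in the interval of $v_{D'}$. So (5.4) and the inequality $\sigma\gamma\ge\psi(\gamma)$ give, for $\gamma\le\gamma^*$,
$$\begin{aligned}-\log|x-x'|&\ge s\psi(\gamma)+\sigma\gamma(n-s)-\gamma m-O(n^{8/9}\log n)\\&\ge n\psi(\gamma)-\gamma m-O(n^{8/9}\log n).\end{aligned}$$
For large $n$, Lemma (2.1) i) shows that allowing $\gamma>\gamma^*$ increases $n\psi(\gamma)-\gamma m$ by at most $(q-1)n^{8/9}$. Taking the supremum over $\gamma$ proves the assertion. Small $n$, and the factor $2$ of Lemma (3.2), are absorbed in $C$. ∎

**Proof of Theorem (1.10) ii).** Sufficiency follows from i). Conversely, let $\mathscr P$ guarantee $R$, and let $a-\gamma\rho$ be an affine minorant of $R$ with $\gamma\ge0$. After $t$ steps, a piece with $\ell$ lies has length at most $e^{-at+\gamma\ell+o(t)}$. Hence, for all answer sequences,
$$\int_0^1e^{-\gamma\ell(x)}dx\le e^{-at+o(t)}.\tag{5.5}$$
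We claim that
$$a\le\Phi_\sigma(\gamma,\lambda)\qquad\text{for all }\lambda\ge0.\tag{5.6}$$

If $\sigma\le1/3$, apply Lemma (3.4) with $J=[0,1)$, $\beta=e^{-\gamma}$ and $\mu=0$. Comparison with (5.5) gives $a\le\Phi_\sigma(\gamma,0)$, which suffices by Lemma (2.1) ii).

Now let $\sigma>1/3$, and fix $\sigma'\in[1/3,\sigma)$. Since $R(\sigma')>0$, we have $\Delta(\mathscr P,n,\lfloor\sigma'n\rfloor)<1/5$ for large $n$. Suppose that after a large number $t$ of steps, two points at distance at least $1/5$ have $l_1\le l_2$ lies. Following the second point for $l_2-l_1$ steps leaves both with at most $l_2$ lies. Thus $l_2>\sigma'(t+l_2-l_1)$, that is,
$$\sigma'l_1+(1-\sigma')l_2>\sigma't.$$

Take $x',K,x''$ as in Lemma (3.4) for $J=[0,1)$, and let $x\in K$. Apply the last inequality to the two smallest of $\ell(x),\ell(x'),\ell(x'')$. Each of the weights $\sigma',\frac{1-\sigma'}2,\frac{1-\sigma'}2$ is at most $\sigma'$, so
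$$\sigma'\ell(x)+\frac{1-\sigma'}2\big(\ell(x')+\ell(x'')\big)>\sigma't.$$
With $\mu=\lambda(1-\sigma')/2$ and $T$ as in Lemma (3.4), it follows that
$$\mu T\le\lambda\sigma'\ell(x)+\lambda(1-2\sigma')t\qquad(x\in K).$$
Lemma (3.4) with $\beta=e^{-\gamma-\lambda\sigma'}$ now provides answers for which
$$\int_Ke^{-\gamma\ell(x)}dx\ge|K|\,e^{-t\Phi_{\sigma'}(\gamma,\lambda)}.$$
Compare this with (5.5), let $t\to\infty$, and then let $\sigma'\uparrow\sigma$. This proves (5.6).

If $\sigma>\bar\sigma$, then $\Phi_\sigma(0,\lambda)\to-\infty$ as $\lambda\to\infty$, which contradicts (5.6) for $a=\gamma=0$. So $\sigma\le\bar\sigma$. Also $a-\gamma\sigma\le R(\sigma)=0$, and hence $a\le\psi_\sigma(\gamma)$. Since $R$ is the supremum of such minorants, $R\le R_\sigma$. ∎

**Proof of Theorem (1.12).** Here $q\ge3$. Put $L=\log(q-1)$.

a) *A lower bound for $\Delta^*$.* Let $s=ql$ with $l\ge1$. Since $\binom sl\ge e^{sH(l/s)}/(s+1)$, Lemma (3.3) i) gives a piece $J$ with $l$ lies after $s$ steps and
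$$|J|\ge e^{-L(s-2l)}\big/\big(qs(s+1)\big).\tag{5.7}$$
For $n/q<m<n/2$, take $l=\lceil(n-2m)/(q-2)\rceil\le m$ and $j=m-l$. Then $s+2j\ge n$. Lemma (3.3) ii) gives $\log\Delta^*(n,m)\ge-L(n-2m)-O(\log n)$.

b) *A policy for known $n$ and $m$.* Use the tree of Section 4 with $\sigma=1/2$, and fix $0<\varepsilon<1$. At nodes longer than $\varepsilon$, use the refining opening with $\gamma=2L$, $\lambda=0$ and $a=L=\Phi_{1/2}(2L,0)$. At the other nodes, use the checking opening.

Define $r_d$ as before. At a finished long node, (4.1) and Lemma (4.2) give
$$\ell_d-g_d\ \ge\ \ell_d-b_d-s_d/2\ \ge\ -\frac{r_d}{2L}-O\big(d\sqrt{\log(d+1)}\big).$$
At a short node, $\ell_d-g_d\ge-1$ by Lemma (4.3).

Apply (4.5) to two points more than $\varepsilon$ apart. All their common nodes are long. The last long node containing $x$ contributes $O(n^{2/3})$, and the numbers $r_d$ of the earlier nodes sum to less than $\log(1/\varepsilon)$. Therefore
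$$\ell(x)\ge\frac n2-\frac{\log(1/\varepsilon)}{2L}-Cn^{2/3}\log n,$$
with $C$ independent of $\varepsilon$. For $m=\lfloor\rho n\rfloor$ and large $n$, choose $\varepsilon$ so that the right side equals $m+1$. Then $\Delta^*(n,m)\le\varepsilon$. Together with a), this proves $E^*(\rho)=(1-2\rho)L$.

c) *Two inequalities for unknown $n$.* In bounding $E(\rho)$ from above we may assume that it is positive. Let $0<\alpha<E(\rho)/(1-2\rho)$, so that $\alpha<L$. There are a policy $\mathscr P$ and a constant $C$ such that
$$\Delta(\mathscr P,n,m)\le Ce^{-\alpha(n-2m)}\qquad\text{whenever }m\le\rho n.\tag{5.8}$$
Indeed, some policy satisfies $\Delta(\mathscr P,n,\lfloor\rho n\rfloor)\le C'e^{-\alpha(1-2\rho)n}$ for all $n$. Now use Lemma (3.3) ii) with $j=\lfloor(\rho n-m)/(1-2\rho)\rfloor$. For this $j$ we have $m+j\le\rho(n+2j)$ and $(1-2\rho)(n+2j)\ge n-2m-2$.

Let $J$ be an interval with $l$ lies after $s$ steps. Apply Lemma (3.4) with $\beta=0$ for $t$ further steps. Let $t-T_1$ be the smaller of the numbers of new lies about $x'$ and $x''$, so that $T\le2T_1$. The points of $K$ with no new lies show that
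$$\Delta(\mathscr P,s+t,l)\ge\tfrac25|J|\,e^{-2\mu T_1}(q-2+2e^{-\mu})^{-t}.\tag{5.9}$$
Following the better of $x',x''$ for another $t-T_1$ steps shows that
$$\Delta(\mathscr P,\ s+2t-T_1,\ l+t-T_1)\ge|J|/5.\tag{5.10}$$

d) *The strict inequality.* Take $J$ from (5.7) and $t=\lfloor(\rho-1/q)s\rfloor$. Then $l+t\le\rho s$, so (5.8) applies to the left sides of (5.10) and (5.9). For fixed $\mu$ we obtain
$$\alpha T_1\le(L-\alpha)s+o(s),\qquad \alpha t\le(L-\alpha)s+2\mu T_1+t\log(q-2+2e^{-\mu})+o(s).$$
Choose $\mu=\log4$ and let $s\to\infty$. It follows that
$$\Big(\rho-\frac1q\Big)\Big(\alpha-\log\big(q-\tfrac32\big)\Big)\le(L-\alpha)\Big(1+\frac{2\log4}{\alpha}\Big).$$
This is false for all $\alpha$ close enough to $L$. Hence $E(\rho)<(1-2\rho)L$.

e) *The limit.* Take $s=l=0$ and $J=[0,1)$. If $T_1\ge2(1-2\rho)t$, then $t-T_1\le\rho(2t-T_1)$. In that case (5.8) and (5.10) give $1/5\le Ce^{-\alpha T_1}$, which is impossible for large $t$. So $T_1<2(1-2\rho)t$, and (5.8) and (5.9) yield
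$$\frac{E(\rho)}{1-2\rho}\le\log(q-2+2e^{-\mu})+4\mu(1-2\rho).$$
Let $\rho\uparrow1/2$ and then $\mu\to\infty$. The upper limit of the left side is at most $\log(q-2)$. On the other hand, $E(\rho)\ge(1-2\rho)\log(q-2)$ by Theorem (1.10) i) and Lemma (2.1) iv). ∎

**Proof of Theorem (1.11).** For $k\ge4$, Theorem (1.12) rules out such a policy. Let $k\in\{2,3\}$, so that $q=2$. By Theorem (1.10) i) and Lemma (2.1) iii), $\mathscr H_{1/3}$ guarantees $B$. It remains to check Berlekamp's bound in the uniform form
$$\log\Delta^*(n,m)\ge-nB(m/n)-O(\log n).$$

For $m\le\rho_0n$ this follows from Lemma (3.3) i). For $m\ge n/3$ it follows from Lemma (3.3) iii) with $s=l=0$ and $j=m$.

In the remaining case, put $j=\lfloor(m-\rho_0n)/(1-3\rho_0)\rfloor$, $s=n-3j$ and $l=m-j$. Then $s-3l=n-3m>0$ and $0\le l-\rho_0s<1$. Consequently
$$s\big(\log2-H(l/s)\big)\le s\big(\log2-H(\rho_0)\big)=s(1-3\rho_0)\log\phi\le(n-3m+3)\log\phi .$$
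Parts i) and iii) of Lemma (3.3) now give the required bound. ∎
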